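# Transmission Delay of Cache-Aided Relay Networks with a Finite Number of Slots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server with $N$ files serves cache-aided users through cache-aided relays. When the two layers transmit concurrently, relays that store only part of the library can be as fast as relays that store all of it. We ask how much they must store when delivery has only $L$ slots, and a relay can use a server message only after its slot has ended. We determine the smallest fraction $p_L$ of the library that suffices in every such network. It is $(\sqrt5-1)/2$ for two slots, and $p_L-1/2$ is of order $2^{-L}$. Sufficiency holds for all numbers of relays, users and files, and for all user cache sizes. Necessity is proved on networks with many relays, cacheless users and a large library, and holds against all schemes, including nonlinear ones with coded placement. For two relays with $K_2$ cacheless users each and $N\ge 2K_2$, we find the exact delay for every $L$ and every relay cache size. Here the required memory approaches its limit exponentially in $L$ if $N\ge3K_2$, but only as $1/L$ if $N<3K_2$.

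## I. Introduction

A caching system fills its memories before the demands are known and completes the requested files afterwards. Maddah-Ali and Niesen [1], [2] showed that a suitable placement lets one coded transmission serve many different demands.

Karamchandani et al. [3] extended coded caching to a two-layer network, in which a server broadcasts to $K_1$ relays and each relay broadcasts to its own $K_2$ users. Further schemes for the rates of the two layers appear in [4]–[6]. Wang, Wu, Cao and Chen [7] studied the delay of this network when the layers transmit concurrently. They found that relay memory stops being useful before it reaches the size of the library. Their schemes attain their full-library delay with $(K_1-1)N/K_1$ files per relay under centralized placement, and with about $0.382N$ files under decentralized placement when $K_1=2$.

Concurrency is implemented in [7] by block-Markov coding. The start-up delay is set aside there on the grounds that many blocks can be used, or that the relays can begin with cached content. Pipelined delivery in fog networks is likewise analyzed as the number of blocks grows [8], [9]. If each block must be framed and decoded on its own, however, the number of blocks is a resource. We know of no earlier characterization of its tradeoff with relay memory.

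In this paper we fix the number $L$ of slots and optimize the placement, the delivery and the slot lengths. Our contributions are as follows.

- We give a scheme that attains the optimal full-library delay in every network whose relays can store an explicit fraction $p_L$ of the library. Two slots require $p_2\approx0.618$, which is already below the centralized threshold of [7] for all $K_1\ge3$.
- We prove that no smaller fraction has this property. For cacheless users, our delay is asymptotically optimal as $K_1$ and $N/(K_1K_2)$ grow. This holds among all schemes if the relays store at least half of the library. It holds at every positive cache fraction among schemes whose caches do not mix different files.
- For two relays, cacheless users and $N\ge2K_2$, we determine the optimal delay exactly, with no restriction on the scheme. The cost of having finitely many slots changes sharply at $N=3K_2$.

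Our main converse builds on Yu, Maddah-Ali and Avestimehr [10, Theorem 4]. The sliding pattern of demands in Section VII, and the cancellation it produces, come from their proof. Their bound concerns a completed transmission. We use a different prefix of the server's transmission at each position of the pattern, which lets one inequality capture all the slot deadlines. The two-relay result extends ideas from the two-user analyses in [11], [12]. Unequal installments and the use of caches to hide start-up latency are familiar from scheduling [13] and streaming [14].

Section II defines the problem and Section III recalls the building block of our scheme. Section IV gives examples, and Section V states the results. Sections VI and VII prove the upper and lower bounds. Section VIII concludes, and the remaining proofs are in the appendices.

## II. Problem Definition

Write $[n]=\{1,\dots,n\}$ and $[x]^+=\max\{x,0\}$. The server holds independent uniform files $W_1,\dots,W_N$ of $F$ bits each. A noiseless shared link connects it to $K_1$ relays. Each relay has its own noiseless shared link to a *cluster* of $K_2$ users.

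In the placement phase, each relay stores $M_1F$ bits and each user stores $M_2F$ bits. These may be arbitrary functions of the library. We call a placement *separate* if each cache is a tuple of $N$ functions, the $n$th of which depends only on $W_n$. Every uncoded placement is separate.

In the delivery phase, each user requests one file, and the demand vector $\mathbf d$ is known to all nodes. Delivery takes $L\ge2$ slots, whose lengths $\Delta_1,\dots,\Delta_L\ge0$ may depend on $\mathbf d$. In slot $\ell$:

- the server sends a function $X_\ell$ of the library;
- each relay sends a function of its cache and of $X^{\ell-1}=(X_1,\dots,X_{\ell-1})$.

Each of these messages has at most $\Delta_\ell F$ bits. A user decodes from its cache and the messages of its relay. This is the slotted model of [7], with $L$ fixed and causality made explicit.

**Definition 1.** A delay $T$ is *achievable* if, for every $\epsilon>0$ and all large $F$, some scheme has $\sum_\ell\Delta_\ell\le T$ and error probability at most $\epsilon$ for every $\mathbf d$. The infimum of the achievable delays is $T_L^*(M_1,M_2)$.

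Let $R^*$ be the optimal worst-case rate of the single-layer network with $N$ files, $K_2$ users and cache size $M_2$. The messages of one relay form a single-layer scheme, so $T_L^*\ge R^*$. Equality holds when $M_1=N$. If $M_2=0$ and $N\ge K_2$, then $R^*=K_2$. We do not need the value of $R^*$ in any other case.

**Definition 2.** The *$L$-slot threshold* of the network is
$$M_L^*=\inf\{M_1:\ T_L^*(M_1,M_2)=R^*\}.$$

We ignore the rounding of sizes to integers. It affects a bounded number of bits, which can be sent uncoded.

## III. Preliminary: Nested Coded Caching

The centralized scheme of [7] forms coded packets for each cluster and then combines packets of different clusters. It was generalized to pairs of placement delivery arrays in [5]. We use the same nesting, with an arbitrary inner scheme and with the subfile sizes of [2].

Fix $r>R^*$. A *block* is a set of bit positions, taken in all $N$ files. On every block, every cluster runs a single-layer scheme of rate $r$ with cache size $M_2$. We call the resulting message the *packet* of that cluster for that block. If the blocks partition the positions, the user caches have total size $M_2F$, and it suffices for each relay to send its cluster's packets. We use a number of blocks that does not depend on $F$, so the total error probability vanishes. All sizes below are normalized by $F$.

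**Lemma 1.** Consider a part of size $w$ of every file, and let $0<u<1$. Each relay can store a fraction $u$ of this part so that:

1. it can compute packets of total length $uwr$ for its cluster from its cache;
2. one server message of length at most $wr(1-u)/u$ gives every relay its remaining packets, of total length $(1-u)wr$.

*Proof.* Split the part into blocks indexed by $\mathcal Q\subseteq[K_1]$, of size $wu^{|\mathcal Q|}(1-u)^{K_1-|\mathcal Q|}$. Relay $i$ stores the blocks with $i\in\mathcal Q$, whose sizes add up to $uw$. Let $P_{i,\mathcal Q}$ be the packet of cluster $i$ for block $\mathcal Q$. A relay that stores a block can compute the packets of all clusters for it.

For each nonempty $\mathcal R\subseteq[K_1]$, the server sends $\bigoplus_{i\in\mathcal R}P_{i,\mathcal R\setminus\{i\}}$. Each relay in $\mathcal R$ cancels all terms but its own. The total length is
$$wr\sum_{\mathcal R\ne\emptyset}u^{|\mathcal R|-1}(1-u)^{K_1-|\mathcal R|+1}\le wr\,\frac{1-u}{u}.\qquad\blacksquare$$

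With $w=1$ and $u=1/2$, both layers carry at most $r$. Half of the library is therefore enough in the limit of many slots.

## IV. Motivations and Examples

### A. Starting from the Cache

Let $p=M_1/N$. To finish in time $r$, a relay must be sending packets at all times.

**Example 1 (Two slots).** Apply Lemma 1 with $w=1$ and $u=p$. In slot 1 each relay sends $pr$ from its cache, while the server sends at most $r(1-p)/p$. In slot 2 each relay forwards $(1-p)r$. The delay is $r$ as soon as $(1-p)/p\le p$, that is, $p\ge(\sqrt5-1)/2$.

**Example 2 (Three slots).** Let $p+p^2+p^3=1$, so that $p\approx0.5437$. Split each file into parts of sizes $1/(1+p)$ and $p/(1+p)$, and apply Lemma 1 to both with $u=p$. The following delivery has delay $r$.

| Slot | Server | Each relay | Length |
|---|---|---|---|
| 1 | message for part 1 | packets computed from its cache | $pr$ |
| 2 | message for part 2 | remaining packets of part 1 | $p^2r$ |
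| 3 | idle | remaining packets of part 2 | $p^3r$ |

This is not optimal. Storing a larger fraction of part 1 than of part 2 lowers $p$ to about $0.5428$.

### B. Coding Across Files

**Example 3.** Let $K_1=2$, $K_2=1$ and $M_2=0$, with two files $A=(A_1,A_2)$ and $B=(B_1,B_2)$. As in [1], relay $i$ stores $A_i\oplus B_i$. For the demand $(A,B)$ the server sends $B_1$ and $A_2$, so both layers carry one file. But each cache is independent of the requested file, and the relays have nothing to contribute in slot 1. With $L$ equal slots the delay is $L/(L-1)$.

The examples suggest two points:

- The data that the server sends early should be replicated more than the data it sends late.
- Coding across files can shorten the server's transmission, but it delays the start of the relays. A converse has to weigh these two effects.

## V. Main Results

For $c>0$, define
$$a_0(c)=0,\qquad a_{j+1}(c)=\sqrt{a_j(c)^2+1+c}-1 .\tag{1}$$
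For $L\ge2$ and $0<p<1$, define
$$\sigma_L(p)=\sup_{c>0}\frac{c(1-p)-p}{a_{L-1}(c)^2},\qquad p_L=\sup_{c>0}\frac{c}{1+c+a_{L-1}(c)^2},\tag{2}$$
$$\theta_L(p)=\max\{1,\ 1-p+\sigma_L(p)\}.$$
By (2), $\sigma_L(p)\le p$ holds exactly when $p\ge p_L$. Hence
$$\theta_L(p)=1\iff p\ge p_L.\tag{3}$$

**Theorem 1 (Upper Bound).** For all $K_1,K_2,N,M_2$, all $L\ge2$ and all $p\in(0,1)$,
$$T_L^*(pN,M_2)\le\theta_L(p)\,R^*.$$

*Proof.* We split each file into $L-1$ parts and apply Lemma 1 to each with its own cache fraction. See Section VI. $\blacksquare$

**Theorem 2 (Lower Bound).** For $L\ge2$ and $p\in(0,1)$ there is a constant $C=C(L,p)$ with the following property. Let $N\ge K_1K_2$ and $M_1+K_2M_2\le pN$. If $p\ge1/2$, then every achievable delay satisfies
$$\frac{T}{K_2}\ge1-p+\sigma_L(p)-C\Big(\frac1{K_1}+\frac{K_1K_2}{N}\Big).\tag{4}$$
For delays achievable with separate placement, (4) holds for every $p\in(0,1)$.

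*Proof.* After each slot, a relay's uncertainty about its cluster's files is limited by the time that remains. We combine these deadlines over a family of demands. See Section VII. $\blacksquare$

For $M_2=0$ and $p\ge1/2$, the two theorems give $T_L^*(pN,0)/K_2\to\theta_L(p)$ as $K_1\to\infty$ and $N/(K_1K_2)\to\infty$. This range of $p$ contains $p_L$, which leads to our main result.

**Theorem 3 (The Best Universal Threshold).** Let $L\ge2$.

1. Every network satisfies $M_L^*\le p_LN$.
2. If $M_2=0$, $K_1\to\infty$ and $N/(K_1K_2)\to\infty$, then $M_L^*/N\to p_L$.
3. We have $p_2=(\sqrt5-1)/2$ and
$$\tfrac3{16}\,2^{-L}\le p_L-\tfrac12\le\tfrac12\,2^{-L}.$$

*Proof.* See Appendix B. $\blacksquare$

Numerically, $p_3\approx0.543$, $p_4\approx0.518$ and $p_5\approx0.508$. If the relays store a fraction $1/2+\epsilon$ of the library, then $\log_2(1/\epsilon)+O(1)$ slots are necessary and sufficient to guarantee the full-library delay in every network.

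For two relays we obtain an exact result at finite parameters. Define
$$G_L(x,z)=\max_{0\le k\le L-1}\frac{(2^k-1)(1-x+z)+(L-k)(1-x)}{2^k+L-k-2},$$
where $k$ is an integer, and
$$\mathcal F=\{(x,z):\ x,z\ge0,\ \ 2x+z\le1,\ \ 2K_2x+(N-K_2)(1-z)\le2M_1\}.$$

**Theorem 4 (Two Relays).** Let $K_1=2$, $M_2=0$, $N\ge2K_2$ and $L\ge2$. For every $M_1\in[0,N]$,
$$T_L^*=K_2\max\Big\{1,\ \min_{(x,z)\in\mathcal F}G_L(x,z)\Big\}.\tag{5}$$
If $N\ge3K_2$, then with $p=M_1/N$,
$$T_L^*=K_2\max\Big\{1,\ 2-3p+\frac{1-p}{2^{L-1}-1}\Big\},\qquad M_L^*=\frac{N}{3-2^{2-L}}.\tag{6}$$
If $2K_2\le N<3K_2$, then for fixed $N,K_2$ and $L\to\infty$,
$$M_L^*=\frac{N-K_2}{2}+\frac{3K_2-N}{2L}+O\Big(\frac{\log L}{L^2}\Big).\tag{7}$$

*Proof.* See Appendix C. $\blacksquare$

In the setting of (6), the centralized threshold $N/2$ of [7] is exactly the two-slot threshold. Three slots lower it to $2N/5$, and four slots to $4N/11$. In the setting of (7), the optimal scheme codes across files. As Example 3 suggests, it must also keep an uncoded fraction of about $1/L$ to fill the first slot.

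## VI. Proof of Theorem 1

### A. Slot Lengths

Call $\tau_1>\dots>\tau_L>0$ a *schedule for $p$* if
$$\sum_{\ell=2}^L\tau_\ell=1-p,\qquad\sum_{\ell=1}^{L-1}\frac{\tau_{\ell+1}^2}{\tau_\ell-\tau_{\ell+1}}=p.\tag{8}$$

**Lemma 2.** The minimum of $\tau_1$ over the schedules for $p$ exists and equals $\sigma_L(p)$. The supremum defining $\sigma_L(p)$ is attained at some $c$ with $a_{L-1}(c)\ge p/(1-p)$.

The proof is in Appendix A. Fix a schedule with $\tau_1=\sigma_L(p)$.

### B. Placement and Delivery

For $\ell\in[L-1]$, put
$$u_\ell=\frac{\tau_{\ell+1}}{\tau_\ell},\qquad w_\ell=\frac{\tau_{\ell+1}}{1-u_\ell}.$$
By (8), $\sum_\ell(1-u_\ell)w_\ell=1-p$ and $\sum_\ell u_\ell w_\ell=p$. In particular $\sum_\ell w_\ell=1$.

Split every file into parts of sizes $w_1,\dots,w_{L-1}$, and apply Lemma 1 to part $\ell$ with $u=u_\ell$. Each relay stores $pN$ files in total. The server message for part $\ell$ has length at most $\tau_\ell r$, and it gives each relay packets of total length $\tau_{\ell+1}r$.

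In slot $\ell\le L-1$, the server sends the message for part $\ell$. In slot 1, each relay sends all the packets it can compute from its cache, of total length $pr$. In slot $\ell\ge2$, it sends the packets obtained in slot $\ell-1$. The delay is at most
$$r\Big(\max\{p,\tau_1\}+\sum_{\ell=2}^L\tau_\ell\Big)=r\,\theta_L(p).$$
Letting $r\downarrow R^*$ completes the proof. $\blacksquare$

## VII. Proof of Theorem 2

### A. Deadlines

A *bundle* is an ordered set of $K_2$ distinct files. A cluster requests a bundle when its $j$th user requests the $j$th file of the bundle, for every $j$. Let $Z_k$ be the joint cache content of relay $k$ and its users. We measure entropy in units of $K_2F$ bits and time in units of $K_2$. Put $t=T/K_2$, and lengthen the last slot if necessary so that every delivery takes exactly $t$.

Relabel the files and the clusters by independent uniform permutations. All entropies below are conditioned on this relabeling, and so are averaged over it. Then
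$$\mu=H(Z_k),\qquad x=I(V;Z_k)$$
do not depend on the cluster $k$ or on the bundle $V$. Put $q=K_2\mu/N$, so that $q\le p$.

Han's inequality [15, Ch. 17] states that $\mathbb E\,H(W_{\mathcal S}\mid Z)\ge\frac bN H(W_{[N]}\mid Z)$ for a uniform $b$-subset $\mathcal S$ of $[N]$. Since the files are independent, it gives
$$x\le q.\tag{9}$$
Equality holds for separate placement, because the entropy of a cache is then the sum of its mutual informations with the individual files.

Consider a demand in which each cluster requests a bundle. Let $s_\ell$ be the mean end time of slot $\ell$, with $s_0=0$ and $s_L=t$. Put
$$h_\ell=t-s_{\ell+1},\qquad 0\le\ell\le L-1.$$
The first $\ell+1$ messages of relay $k$ are functions of $(Z_k,X^\ell)$, and its later messages have entropy at most $h_\ell$. If cluster $k$ requests $V$, Fano's inequality therefore gives the second of the bounds
$$H(X^\ell)\le s_\ell,\qquad H(V\mid Z_k,X^\ell)\le h_\ell.\tag{10}$$
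We have omitted a term that vanishes with $\epsilon$ and $1/F$. This is justified by passing to a subsequence of schemes along which the finitely many normalized quantities that we use converge.

For $\ell=0$, (10) reads $1-x\le t-s_1$. Together with (9), this gives
$$s_1\le t-(1-p).\tag{11}$$

### B. An Inequality for Prefixes

Write $K_1=n+m$ with $n,m\ge1$, and let
$$\alpha=\Big\lfloor\frac{N-K_2}{mK_2}\Big\rfloor\ge1.$$
Choose disjoint bundles $V_0$ and $V_{g,j}$, for $g\in[m]$ and $j\in[\alpha]$. For $i\in[n]$ and $j\in[\alpha]$, define the demand $\mathbf d^{i,j}$ as follows:

- cluster $i+g$ requests $V_{g,j}$, for each $g\in[m]$;
- every other cluster requests $V_0$.

After the random relabeling these demands all have the same distribution. They therefore share the same numbers $s_\ell$ and $h_\ell$.

**Lemma 3.** Suppose that $n\ge m$ or that the placement is separate. Then for all $\ell_1,\dots,\ell_n\in[L-1]$,
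$$\sum_{i=1}^n\big[i\,s_{\ell_i}+(m+i)h_{\ell_i}\big]\ \ge\ (1-p)\Big[nm+\binom{n+1}2\Big]-p\binom{m+1}2-\frac{2K_1m}{\alpha}.\tag{12}$$

*Proof.* Let $S_{i,j}$ be the prefix $X^{\ell_i}$ sent under $\mathbf d^{i,j}$. For $g\in[m]$ write $V_g=(V_{g,j})_{j\in[\alpha]}$ and $V_{<g}=(V_1,\dots,V_{g-1})$. Define
$$Q_i=\big(V_0,\ (S_{i',j})_{i\le i'\le n,\ j\in[\alpha]}\big),\qquad e_{i,g}=H(V_g\mid Q_i,V_{<g}).$$
Note that $Q_{i-1}$ contains $Q_i$.

*Step 1: clusters that request $V_0$.* If $k\le i$, then cluster $k$ requests $V_0$ under $\mathbf d^{i,j}$. By (10),
$$\begin{aligned}H(S_{i,j}\mid Z_k,V_0)&=H(S_{i,j}\mid Z_k)-H(V_0\mid Z_k)+H(V_0\mid Z_k,S_{i,j})\\&\le s_{\ell_i}-(1-x)+h_{\ell_i}=:\delta_i.\end{aligned}$$
Hence $H(Z_k,Q_k\mid V_0)\le\mu+\alpha\sum_{i=k}^n\delta_i$ for $k\in[n]$. We also have
$$H(Q_k\mid V_0)\ge I(V_1,\dots,V_m;Q_k\mid V_0)=\alpha m-\sum_{g=1}^me_{k,g}.$$
Subtracting the second bound from the first gives
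$$H(Z_k\mid Q_k)\le\mu-\alpha m+\sum_{g=1}^me_{k,g}+\alpha\sum_{i=k}^n\delta_i.\tag{13}$$

*Step 2: the other clusters.* Cluster $i+g$ requests $V_{g,j}$ under $\mathbf d^{i,j}$. Summing (10) over $j$ gives $H(V_g\mid Z_{i+g},Q_i)\le\alpha h_{\ell_i}$. Hence
$$e_{i,g}-\alpha h_{\ell_i}\le I(Z_{i+g};V_g\mid Q_i,V_{<g}).\tag{14}$$
Fix $k$ and consider the pairs $(i,g)\in[n]\times[m]$ with $i+g=k$, in order of increasing $g$. The conditioning $(Q_{i-1},V_{<g+1})$ of each later term contains the variables $(Q_i,V_{<g},V_g)$ of the term before it. The right sides of (14) therefore sum to at most the entropy of $Z_k$ under the first conditioning.

For $k\le n$, this sum is at most $H(Z_k\mid Q_k)$; for $k=1$ it is empty. For $k=n+g$ with $g\in[m]$, it is at most
$$H(Z_k\mid V_{<g})\le\mu-(g-1)\alpha x,$$
because $V_{<g}$ consists of $(g-1)\alpha$ independent bundles. Summing over all $k$,
$$\sum_{i,g}e_{i,g}-\alpha m\sum_{i=1}^nh_{\ell_i}\le\sum_{k=1}^nH(Z_k\mid Q_k)+m\mu-\alpha x\binom m2.\tag{15}$$

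*Step 3: cancellation.* Insert (13) into (15). All the terms $e_{i,g}$ cancel, and $\delta_i$ occurs $i$ times. Dividing by $\alpha$ and expanding $\delta_i$, we obtain
$$\sum_{i=1}^n\big[i\,s_{\ell_i}+(m+i)h_{\ell_i}\big]\ge nm+\binom{n+1}2-\frac{K_1\mu}{\alpha}-x\Big[\binom{n+1}2-\binom m2\Big].$$
We may replace $x$ by $q$. If $n\ge m$, the last bracket is nonnegative and (9) applies. If the placement is separate, then $x=q$.

Next, $N/K_2<(\alpha+1)m+1\le(\alpha+2)m$, so $\mu/\alpha\le qm+2m/\alpha$. Since $K_1m-\binom m2=nm+\binom{m+1}2$, we get (12) with $q$ in place of $p$. The right side of (12) is decreasing in $p$, and $q\le p$. $\blacksquare$

### C. Choice of the Prefixes

Take $c$ from Lemma 2, and put
$$A_\ell=a_{L-\ell}(c),\qquad B_\ell=A_\ell^2+2A_\ell .$$
Then $A_1>\dots>A_L=0$, and (1) says that
$$B_\ell=A_{\ell+1}^2+c,\qquad \ell\in[L-1].\tag{16}$$

Choose $m=\lfloor K_1/(1+A_1)\rfloor$ and $n=K_1-m\ge A_1m$. If $p\ge1/2$, then $A_1\ge1$ by Lemma 2, so $n\ge m$. Lemma 3 thus applies in both cases of the theorem. We may assume $m\ge1$, since otherwise (4) is trivial for large $C$. We may also assume $t\le\theta_L(p)$, so all $s_\ell$ and $h_\ell$ are bounded. The implied constants below depend only on $L$ and $p$.

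Set $\ell_i=\ell$ when $A_{\ell+1}<i/m\le A_\ell$, and set $\ell_i=1$ when $i/m>A_1$. Since $n=A_1m+O(1)$, summing arithmetic progressions gives
$$\frac2{m^2}\sum_{i:\,\ell_i=\ell}i=A_\ell^2-A_{\ell+1}^2+O\Big(\frac1m\Big),\qquad\frac2{m^2}\sum_{i:\,\ell_i=\ell}(m+i)=B_\ell-B_{\ell+1}+O\Big(\frac1m\Big).$$
Also $1/\alpha\le2mK_2/(N-K_2)\le2K_1K_2/N$. Multiplying (12) by $2/m^2$, we obtain
$$\sum_{\ell=1}^{L-1}\big[(A_\ell^2-A_{\ell+1}^2)s_\ell+(B_\ell-B_{\ell+1})h_\ell\big]\ge(1-p)B_1-p-\eta,\tag{17}$$
where $\eta=O(1/K_1+K_1K_2/N)$.

Now $h_{L-1}=0$. For $\ell\le L-2$ we have $h_\ell=t-s_{\ell+1}$, and (16) gives $B_\ell-B_{\ell+1}=A_{\ell+1}^2-A_{\ell+2}^2$. The times $s_2,\dots,s_{L-1}$ therefore cancel, and the left side of (17) equals
$$(A_1^2-A_2^2)s_1+A_2^2t.$$
By (11), this is at most $A_1^2t-(A_1^2-A_2^2)(1-p)$. Using $B_1=A_2^2+c$, we conclude that
$$t\ge1-p+\frac{c(1-p)-p}{A_1^2}-\frac{\eta}{A_1^2}=1-p+\sigma_L(p)-\frac{\eta}{A_1^2}.$$
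This is (4). $\blacksquare$

## VIII. Conclusions

We determined the smallest fraction of the library that guarantees the full-library delay in $L$ slots in every two-layer network. It is about $0.618$ for two slots and decreases exponentially to $1/2$. Uncoded relay caches attain it, and no coding can lower it. For two relays with cacheless users and $N\ge2K_2$, we found the whole tradeoff between delay, memory and slots.

A particular network can have a threshold below $p_LN$, as Theorem 4 shows. We have not determined the threshold for a fixed $K_1\ge3$ or for nonzero user caches. The many-relay delay for $p<1/2$ also remains open when the caches may code across files.

## Appendix A: Choice of the Slot Lengths

We prove Lemma 2. The map in (1) is increasing on $[0,\infty)$, sends $0$ to a positive number, and fixes $c/2$. Hence $0=a_0(c)<a_1(c)<\dots<c/2$.

For any $c>0$, put $A_\ell=a_{L-\ell}(c)$. For $d>0$ we have $y^2/d\ge2Ay-A^2d$, with equality when $A=y/d$. Apply this to each term of the second sum in (8). Since $A_\ell^2+2A_\ell-A_{\ell+1}^2=c$ and $A_L=0$, every schedule for $p$ satisfies
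$$p\ge\sum_{\ell=1}^{L-1}\big[2A_\ell\tau_{\ell+1}-A_\ell^2(\tau_\ell-\tau_{\ell+1})\big]=c(1-p)-A_1^2\tau_1.\tag{18}$$
Thus $\tau_1\ge\sigma_L(p)$.

Conversely, given $c$, define $\tau$ by $\tau_{\ell+1}/\tau_\ell=A_\ell/(1+A_\ell)$, scaled so that $\sum_{\ell\ge2}\tau_\ell=1-p$. Then $\tau_{\ell+1}/(\tau_\ell-\tau_{\ell+1})=A_\ell$, and the second sum in (8) equals $J(c)=\sum_{\ell=1}^{L-1}A_\ell\tau_{\ell+1}$. This function is continuous, and
$$(1-p)\big(\sqrt{1+c}-1\big)\le J(c)\le(1-p)A_1\le(1-p)\,c/2.$$
So $J(c)=p$ for some $c>0$. For this $c$, the vector $\tau$ is a schedule for $p$, and (18) holds with equality. Hence $\tau_1=\sigma_L(p)$ and $c$ attains the supremum. The middle inequality above gives $A_1\ge p/(1-p)$. $\blacksquare$

## Appendix B: Proof of Theorem 3

We begin with part 3. For $L=2$, the only schedule for $p$ has $\tau_2=1-p$ and $\tau_1=(1-p)/p$. By Lemma 2 and (3), $p_2$ solves $p^2=1-p$.

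For the upper bound, let $\rho\in(0,1)$ solve $\rho+\dots+\rho^L=1$. Then $\tau_\ell=\rho^\ell$ is a schedule for $\rho$ with $\tau_1=\rho$. So $\sigma_L(\rho)\le\rho$ and $p_L\le\rho$. Moreover $\rho\le\frac12(1+2^{-L})$, because for $L\ge2$,
$$\sum_{\ell=1}^L2^{-\ell}(1+2^{-L})^\ell\ge1-2^{-L}+2^{-L}\sum_{\ell=1}^L\ell\,2^{-\ell}\ge1.$$

For the lower bound, take $c=2$ and put $v_j=1-a_j(2)^2$. With $e=1-a_{j+1}(2)\in(0,1)$, recursion (1) gives $v_j=e(4-e)$ and $v_{j+1}=e(2-e)$. Therefore
$$\frac1{v_{j+1}}-\frac2{v_j}=\frac1{(2-e)(4-e)}\le\frac13.$$
Since $v_0=1$, induction gives $1/v_j+1/3\le\frac43\,2^j$. Hence
$$p_L\ge\frac2{4-v_{L-1}}\ge\frac12+\frac{v_{L-1}}8\ge\frac12+\frac3{16}\,2^{-L}.$$

Part 1 follows from Theorem 1 and (3).

For part 2, let $p\in[1/2,p_L)$. This interval is nonempty by part 3. By (3), $1-p+\sigma_L(p)>1$. Theorem 2 then gives $T_L^*(pN,0)>K_2=R^*$ once $K_1$ and $N/(K_1K_2)$ are large enough. The delay is nonincreasing in $M_1$, so $M_L^*\ge pN$ for these networks. Let $p\uparrow p_L$ and combine with part 1. $\blacksquare$

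## Appendix C: Proof of Theorem 4

We use the units of Section VII-A and put $p=M_1/N$. Since $T_L^*\ge K_2$, only $t\ge1$ is relevant.

### A. A Recursion for the Slot Boundaries

For $x,z\ge0$ with $2x+z\le1$, define
$$D(s)=\max\Big\{1-x-s,\ \frac{1-x+z-s}{2}\Big\},\qquad\phi(s)=t-D(s).$$
We claim that the $L$-fold iterate of $\phi$ satisfies
$$\phi^L(0)\ge t\iff t\ge G_L(x,z).\tag{19}$$

We have $\phi=\min\{\phi_1,\phi_2\}$, where
$$\phi_1(s)=s+t-(1-x),\qquad\phi_2(s)=\frac s2+t-\frac{1-x+z}2.$$
Both maps are increasing, and $\phi_1(s)\le\phi_2(s)$ exactly when $s\le1-x-z$. The orbit of $0$ under $\phi$ starts in this range, and it is nondecreasing because $\phi(0)\ge0$. So it follows $\phi_1$ at least once, and after switching to $\phi_2$ it never switches back. Hence
$$\phi^L(0)=\min_{0\le k\le L-1}\phi_2^k\big(\phi_1^{L-k}(0)\big).$$
The $k$th term equals
$$(1-2^{-k})\big(2t-(1-x+z)\big)+2^{-k}(L-k)(t-1+x).$$
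It is at least $t$ exactly when $t$ is at least the $k$th fraction in $G_L$. This proves (19).

### B. Achievability of (5)

Let $(x,z)\in\mathcal F$ and $y=(1-2x-z)/2$. Split every file into two *uncoded* pieces of size $x$, two *coded* pieces of size $y$, and one *uncached* piece of size $z$.

Relay $i$ stores uncoded piece $i$ of every file. View coded piece $i$ as a sequence of symbols in a field of characteristic two with at least $N$ elements. At each symbol position, relay $i$ stores the image of the $N$ file symbols under an $(N-K_2)\times N$ Vandermonde matrix with distinct nodes. Any $K_2$ of the file symbols then let it recover all $N$. The memory used is
$$Nx+(N-K_2)y=K_2x+\tfrac12(N-K_2)(1-z)\le M_1.$$

Enlarge the request of each cluster to $K_2$ distinct files. The two requests may overlap. The server sends the following stream without pause.

1. It sends the XOR of the requested uncoded pieces that relay 1 lacks with those that relay 2 lacks. This has length $x$.
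2. For $i=1,2$, and one position of coded piece $i$ at a time, it sends the $K_2$ symbols requested by the other cluster. The other relay wants these symbols, and relay $i$ uses them to solve for its own $K_2$ symbols. This has total length $2y$.
3. It sends the requested uncached pieces, alternating between the two clusters. This has length $2z$.

Each relay initially lacks $1-x$ of its request. It gains requested data at rate $1$ in the first two steps and at rate $1/2$ in the third. After a stream of length $s$ it therefore lacks at most $[D(s)]^+$.

Let $t=\max\{1,G_L(x,z)\}$. By (19), there is a first index $L'\le L$ with $\phi^{L'}(0)\ge t$. Put $s_\ell=\phi^\ell(0)$ for $\ell<L'$ and $s_{L'}=t$, and leave any later slots empty. Then $[D(s_\ell)]^+\le t-s_{\ell+1}$ for all $\ell<L'$.

Each relay sends its requested bits during the time interval $[t-1,t]$, in the order in which it learns them. By the end of slot $\ell+1$ it has sent
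$$[1-(t-s_{\ell+1})]^+\le1-[D(s_\ell)]^+ ,$$
which it knew by the end of slot $\ell$. The scheme is thus causal and has delay $K_2t$.

### C. Converse for (5)

If $p\ge1/2$, then $(1/2,0)\in\mathcal F$ and $G_L(1/2,0)\le1$, so the bound is trivial. Let $p<1/2$, and let the clusters request disjoint bundles $V_1$ and $V_2$. As in Section VII-A, put $x=I(V_1;Z_1)\le p$.

By (10),
$$s_\ell\ge I(X^\ell;V_1\mid Z_1)\ge1-x-h_\ell .$$
Also by (10),
$$\begin{aligned}s_\ell&\ge I(X^\ell;V_1\mid Z_1)+I(X^\ell;V_2\mid Z_1,Z_2,V_1)\\&\ge1-x+H(V_2\mid Z_1,Z_2,V_1)-2h_\ell.\end{aligned}$$
Han's inequality, applied to the $N-K_2$ files outside $V_1$, gives
$$I(V_2;Z_1,Z_2\mid V_1)\le\frac{K_2}{N-K_2}H(Z_1,Z_2\mid V_1)\le\frac{2(M_1-K_2x)}{N-K_2}.$$
Hence $H(V_2\mid Z_1,Z_2,V_1)\ge z$, where
$$z=\Big[1-\frac{2(M_1-K_2x)}{N-K_2}\Big]^+.$$
Since $x\le p<1/2$, we have $z\le1-2x$, and so $(x,z)\in\mathcal F$.

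The two bounds on $s_\ell$ say that $h_\ell\ge D(s_\ell)$, that is, $s_{\ell+1}\le\phi(s_\ell)$. Thus $t=s_L\le\phi^L(0)$, and (19) gives $t\ge G_L(x,z)$.

### D. Proof of (6)

For $p\ge1/2$, both (5) and the delay in (6) equal $K_2$. Let $p<1/2$ and $(x,z)\in\mathcal F$. The constraints give $x\le p$ and
$$1-z\le2p+\frac{2K_2}{N-K_2}(p-x)\le3p-x,$$
where we used $N\ge3K_2$. So $1-x\ge1-p$ and $1-x+z\ge2-3p$. Both are equalities at $(p,1-2p)\in\mathcal F$, which therefore minimizes $G_L$.

At this point, $t\ge1$ gives $\phi(0)\ge p=1-x-z$. The orbit thus follows $\phi_2$ after its first step, and only the term $k=L-1$ matters in (19). That term is $2-3p+(1-p)/(2^{L-1}-1)$. It is at most $1$ exactly when $p\ge1/(3-2^{2-L})$.

### E. Proof of (7)

The condition $G_L(x,z)\le1$ is equivalent to
$$(2^k-1)(x-z)\ge1-(L-k)x,\qquad0\le k\le L-1.\tag{20}$$
By (5), $M_L^*$ is the minimum of
$$\frac{N-K_2}2+\frac{3K_2-N}2\,x+\frac{N-K_2}2\,(x-z)\tag{21}$$
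over $x,z\ge0$ that satisfy $2x+z\le1$ and (20).

The cases $k=0$ and $k=L-1$ of (20) give $x\ge1/L$ and $x\ge z$. Hence
$$M_L^*\ge\frac{N-K_2}2+\frac{3K_2-N}{2L}.$$

For the upper bound, let $k_0=\lceil\log_2L\rceil$, $x=1/(L-k_0)$ and $z=(1-2^{-k_0})x$. For large $L$ we have $2x+z\le1$. Condition (20) becomes $(2^k-1)2^{-k_0}\ge k-k_0$. This is clear for $k\le k_0$, and for $k>k_0$ it follows from $2^{k-k_0}-1\ge k-k_0$. Finally, $x=1/L+O(L^{-2}\log L)$ and $x-z=O(L^{-2})$. Substituting into (21) gives (7). $\blacksquare$
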